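\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dx}{\,\mathrm{d}x}

\begin{document}
\title{\textbf{A Short Proof of the Prophet Inequality\\ for Gain from Trade}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{prophet trading}, a trader meets $n$ buyers and $m$ sellers in uniformly random order, and their prices are i.i.d.\ from a known nonnegative distribution with finite mean. Chen, Hu, Wang and Ye proved that a fixed-threshold algorithm has competitive ratio at most an explicit number $R_{n,m}\le2$ for the expected gain from trade. Their proof solves a recurrence for the probability of holding an item and averages the solution over arrival orders.

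We prove the same theorem, with the same algorithm and the same $R_{n,m}$, by a short count. Keep only the sellers below the threshold and the buyers above it. The algorithm's expected gain is proportional to the number of times a seller is directly followed by a buyer in this list. In a random list of length $N$, one given agent is directly followed by another with probability $1/N$, and Jensen's inequality then gives the factor~2. We also recover their bounds for balanced, single-seller and single-buyer trading, and show that $R_{n,m}$ is the exact competitive ratio of their algorithm.
\end{abstract}

\section{Introduction}

A prophet inequality compares an online decision-maker with a prophet who sees the whole input in advance. In the classical one \cite{KS77,SC84}, the owner of an item receives independent nonnegative offers from known distributions and may accept one of them, at the moment it is made. Accepting the first offer above a suitable threshold earns at least half of the expected best offer.

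\paragraph{Prophet trading model.}
Chen, Hu, Wang and Ye \cite{CHWY26} introduced a two-sided version in which items must be bought before they can be sold. A trader with no initial stock meets $n$ buyers and $m$ sellers in uniformly random order. Each names a price, drawn independently from one known distribution, and the trader accepts or declines on the spot. The trader's receipts minus its payments are its \emph{gain from trade} (GFT). The main theorem of \cite{CHWY26}, their Theorem~3.4, bounds the competitive ratio of a fixed-threshold algorithm by an explicit number $R_{n,m}\le2$. No online algorithm has a ratio below 2 when $n=m=1$.

\paragraph{Our contributions.}
We give a short, self-contained proof of this theorem, including the value of $R_{n,m}$ (Theorem~\ref{thm:main}). Call an agent \emph{low} or \emph{high} according to the side of the threshold on which its price falls, and call the low sellers and the high buyers \emph{active}. The proof in \cite{CHWY26} fixes the arrival order and averages over prices, so the inventory is a random process that has to be tracked. We fix the low/high labels as well, and then average over the order before averaging over the labels. Three observations suffice.
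\begin{enumerate}
\item Every item is bought from a low seller. It therefore earns nothing on average if it goes to a low buyer, and a fixed average margin if it goes to a high buyer.
\item A high buyer receives an item exactly when the previous active agent is a seller.
\item Among $N$ active agents, a given seller directly precedes a given buyer with probability $1/N$.
\end{enumerate}
The integral that defines $R_{n,m}$ turns out to be $\E[1/N]$, and the factor 2 is the inequality $\E[1/N]\ge1/\E[N]$. Table~\ref{tab:compare} shows what each step replaces.

\begin{table}[H]
\caption{The two analyses of the threshold algorithm}\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.15\textwidth}p{0.47\textwidth}p{0.28\textwidth}}
\hline
Step & Chen et al.\ \cite{CHWY26} & This paper\\
\hline
Factoring out the prices & A recurrence for holding probabilities, and a balance identity proved by induction (Appendix~B) & Observations 1 and 2 (Lemma~\ref{lem:alg})\\
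Evaluating the other factor & A second induction, exchangeability of gaps, order-statistic densities, binomial sums and integration by parts (Appendix~C) & Observation 3 (Lemma~\ref{lem:count})\\
The factor 2 & A pointwise estimate of the resulting integrand & Jensen's inequality\\
\hline
\end{tabular}
\end{table}

The argument also shows that $R_{n,m}<2$ unless $n=m=1$, and it shortens the analysis of the adaptive single-seller algorithm of \cite{CHWY26} (Theorem~\ref{thm:adaptive}). Finally, we note that the upper bound $R_{n,m}$ is the exact ratio of the fixed-threshold algorithm for all $n,m\ge1$ (Corollary~\ref{cor:exact}).

\paragraph{Related work.}
The model, both algorithms and the ratio formulas below are due to Chen et al.\ \cite{CHWY26}, whose proof is the only earlier one we know. Our bound on the prophet is their Lemma~3.1, and we prove it by a condensed form of their argument. What is new is the analysis of the algorithm.

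The closest precedent for that analysis is in the trading prophets problem of Correa et al.\ \cite{CCDHOS23}, where one may either buy or sell at every price and the median threshold is 2-competitive for i.i.d.\ prices. In proving their Lemma~4, they observe that a threshold trader holds an item exactly when the previous price was low, and they express its gain through two consecutive prices. This observation fails when buyers and sellers are distinct. Our point is that it becomes true again once the inactive agents are deleted. Asymmetric buying and selling prices are also studied by Aggarwal et al.\ \cite{AGWZ26,AGWZ27}, whose guarantees concern independent requests and a trader with initial stock.

The remaining tools are standard. Counting adjacent pairs is the usual way to find the mean of the runs statistic of Wald and Wolfowitz \cite{WW40}. The number of agents above the threshold is a familiar quantity in fixed-threshold analyses of the prophet secretary problem \cite{CSZ21,AM23}. Computing an expected reciprocal by integrating a generating function is a device found in Chao and Strawderman \cite{CS72}.

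\paragraph{Paper organization.}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:general} contains the whole proof of the main theorem. Section~\ref{sec:special} derives the special cases, and Section~\ref{sec:conclusion} concludes. The appendix gives the lower bounds, which the main proof does not use.

\section{Preliminaries}\label{sec:pre}

There are $n\ge1$ buyers, each wanting one item, and $m\ge1$ sellers, each owning one. The items are identical. Every such \emph{agent} $a$ has a price $X_a$, and the prices are independent copies of a random variable $X\ge0$ with finite mean. The agents arrive in a uniformly random order that is independent of the prices.

The trader knows $n$, $m$ and the distribution of $X$, starts with no items, and may store any number of them. When agent $a$ arrives, the trader sees its role and price and decides irrevocably whether to trade one item at price $X_a$. A sale requires an item in stock.

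\paragraph{Prophet trading.}
We write $\ALG$ for the GFT of the online algorithm under discussion, and $\OPT$ for the largest GFT that is feasible for the realized order and prices. For given $n$ and $m$, the \emph{competitive ratio} of the algorithm is the least $R$ such that $\E[\OPT]\le R\,\E[\ALG]$ for every price distribution.

\paragraph{Price distributions.}
As in \cite{CHWY26}, ties are broken at random. Given a \emph{level} $\rho\in(0,1)$, put $\bar\rho=1-\rho$ and choose a threshold $T$ and $\gamma\in[0,1]$ with $\Prob(X<T)+\gamma\,\Prob(X=T)=\rho$. Label agent $a$ \emph{low} if $X_a<T$ and \emph{high} if $X_a>T$. If $X_a=T$, an independent coin labels it low with probability $\gamma$ and high otherwise. The labels are independent of one another and of the order, and each is low with probability $\rho$.

Let $L=\E[X_a\mid a\text{ is low}]$ and $H=\E[X_a\mid a\text{ is high}]$. Low prices are at most $T$ and high prices are at least $T$. Hence $L\le T\le H$ and, with $z^+=\max\{z,0\}$,
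\begin{equation}\label{eq:surplus}
\E[(X-T)^+]=\bar\rho\,(H-T),\qquad \E[(T-X)^+]=\rho\,(T-L).
\end{equation}

\paragraph{Competitive ratio lower bound.}
An example of Correa et al., transferred to this model by Chen et al., shows that no constant below 2 works for all $n$ and $m$. Appendix~\ref{app:lower} recalls the calculation.

\begin{theorem}[\cite{CCDHOS23,CHWY26}]\label{thm:lower}
For $n=m=1$, every online algorithm has competitive ratio at least $2$.
\end{theorem}

\section{General trading}\label{sec:general}

In this section $n$ and $m$ are arbitrary, and
\[
\rho=\frac{n+1}{n+m+2},\qquad \bar\rho=\frac{m+1}{n+m+2}.
\]
We measure both the prophet and the algorithm in units of the margin $H-L$.

\subsection{The prophet}

\begin{lemma}[{\cite[Lemma~3.1]{CHWY26}}]\label{lem:opt}
$\displaystyle \E[\OPT]\le\frac{nm}{n+m+2}\,(H-L)$.
\end{lemma}
\begin{proof}
An item bought from seller $s$ and sold to a later buyer $b$ earns $(X_b-T)+(T-X_s)$, and an unsold item earns at most $0$. Each agent trades at most once, so
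\begin{equation}\label{eq:U}
\OPT\le U:=\sum_{\substack{\text{buyers $b$ after}\\ \text{some seller}}}(X_b-T)^+\;+\sum_{\substack{\text{sellers $s$ before}\\ \text{some buyer}}}(T-X_s)^+.
\end{equation}
A given buyer appears in the first sum with probability $m/(m+1)$, and a given seller appears in the second with probability $n/(n+1)$, independently of the prices. By \eqref{eq:surplus},
\[
\E[U]=\frac{nm\bar\rho}{m+1}(H-T)+\frac{nm\rho}{n+1}(T-L)=\frac{nm}{n+m+2}\,(H-L).\qedhere
\]
\end{proof}

\subsection{The threshold algorithm}

In terms of labels, the algorithm of Chen et al.\ reads as follows.

\begin{algorithm}[H]
\caption{{\sc Fixed-threshold trading} \cite[Algorithm~1]{CHWY26}}\label{alg:main}
\ForEach{\em arriving agent $a$}{
  label $a$ low or high at level $\rho=(n+1)/(n+m+2)$\;
  \If{\em $a$ is a low seller, no item is held, and some buyer is still to come}{buy from $a$\;}
  \If{\em $a$ is a high buyer or the last buyer, and an item is held}{sell to $a$\;}
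}
\end{algorithm}

\medskip
Recall that the \emph{active} agents are the low sellers and the high buyers. List them in order of arrival, and let $W$ be the number of times a seller is directly followed by a buyer in this list.

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:main} satisfies $\E[\ALG]=(H-L)\,\E[W]$.
\end{lemma}
\begin{proof}
Condition on the arrival order and on all labels. This determines every trade, and each price has conditional mean $L$ or $H$ according to its label. Every item the trader buys comes from a low seller and is sold, at the latest to the last buyer. Its expected profit is thus $H-L$ if it goes to a high buyer, and $L-L=0$ if it goes to a low one.

It remains to count the sales to high buyers. Until the last buyer arrives, a low seller always leaves the trader with an item, a high buyer always leaves it with none, and an inactive agent changes nothing. So a high buyer receives an item exactly when it directly follows a seller in the list of active agents. There are $W$ such buyers.
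\end{proof}

\begin{lemma}\label{lem:count}
Let $N=2+\Bin(m-1,\rho)+\Bin(n-1,\bar\rho)$, where the two binomial variables are independent. Then $\E[W]=nm\rho\bar\rho\,\E[1/N]$.
\end{lemma}
\begin{proof}
Fix a seller $s$ and a buyer $b$. Both are active with probability $\rho\bar\rho$, and given this event, the total number of active agents is distributed as $N$. Given the set of active agents, their order is uniform. If there are $k$ of them, including $s$ and $b$, then $b$ directly follows $s$ with probability $(k-1)!/k!=1/k$. Summing over the $nm$ pairs $(s,b)$ gives the claim.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.4]{CHWY26}}]\label{thm:main}
For all $n,m\ge1$, the competitive ratio of Algorithm~\ref{alg:main} is at most
\[
R_{n,m}:=\frac{n+m+2}{(n+1)(m+1)K_{n,m}},\quad\text{where}\quad
K_{n,m}:=\int_0^1(1-x)(1-\rho x)^{m-1}(1-\bar\rho x)^{n-1}\dx.
\]
Moreover, $R_{n,m}\le2$.
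\end{theorem}
\begin{proof}
Put $\lambda=\frac{(n+1)(m+1)}{n+m+2}=(m+1)\rho=(n+1)\bar\rho$. The three lemmas give
\begin{equation}\label{eq:main}
\E[\ALG]=\lambda\,\E[1/N]\cdot\frac{nm}{n+m+2}\,(H-L)\;\ge\;\lambda\,\E[1/N]\cdot\E[\OPT].
\end{equation}
Since $\rho+\bar\rho=1$, we have $\E[N]=(m+1)\rho+(n+1)\bar\rho=2\lambda$. By Jensen's inequality,
\[
\lambda\,\E[1/N]\ge\frac{\lambda}{\E[N]}=\frac12,
\]
so the algorithm is 2-competitive. To identify the constant in \eqref{eq:main}, use the generating function $\E[(1-x)^{\Bin(k,p)}]=(1-px)^k$:
\[
\E[1/N]=\int_0^1\E\bigl[(1-x)^{N-1}\bigr]\dx=K_{n,m}.
\]
Thus $\lambda\,\E[1/N]=1/R_{n,m}$.
\end{proof}

This completes the proof of the main theorem. We record three further properties of $R_{n,m}$, the first of which is Corollary~3.5 of \cite{CHWY26}.

\begin{corollary}\label{cor:exact}
For all $n,m\ge1$: {\rm(i)} $R_{n,m}=R_{m,n}$; {\rm(ii)} $R_{n,m}<2$ unless $n=m=1$; {\rm(iii)} the competitive ratio of Algorithm~\ref{alg:main} equals $R_{n,m}$.
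\end{corollary}
\begin{proof}
Exchanging $n$ and $m$ preserves $\lambda$ and exchanges the two binomial variables in $N$, which gives (i). Jensen's inequality is strict unless $N$ is constant, which gives (ii). Part (iii) follows from an example, given in Appendix~\ref{app:lower}.
\end{proof}

\section{Special cases}\label{sec:special}

We now recover the other guarantees of \cite{CHWY26}. For Algorithm~\ref{alg:main} this only requires evaluating $K_{n,m}$, as is done there. For $p\in(0,1)$ and an integer $k\ge1$, integration by parts gives
\begin{equation}\label{eq:int}
\int_0^1(1-x)(1-px)^{k-1}\dx=\frac{p(k+1)-1+(1-p)^{k+1}}{p^2k(k+1)}.
\end{equation}

\subsection{Balanced trading}

\begin{corollary}[{\cite[Theorem~4.1]{CHWY26}}]
For $n\ge1$,
$\displaystyle R_{n,n}=\frac{n(2n-1)}{(n+1)(n-1+4^{-n})}$, which tends to $2$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Here $\lambda=(n+1)/2$, and $K_{n,n}$ is \eqref{eq:int} with $p=1/2$ and $k=2n-1$.
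\end{proof}

\subsection{Single-seller and single-buyer trading}

\subsubsection{Fixed threshold}

\begin{corollary}[{\cite[Theorem~4.2 and Corollary~4.5]{CHWY26}}]
For $n\ge1$,
\[
R_{n,1}=R_{1,n}=\frac{2n}{n-1+(n+1)\bigl(\frac{n+1}{n+3}\bigr)^{n}},
\]
which tends to $2e^2/(e^2+1)$ as $n\to\infty$.
\end{corollary}
\begin{proof}
For $m=1$ we have $\lambda=2(n+1)/(n+3)$, and $K_{n,1}$ is \eqref{eq:int} with $p=2/(n+3)$ and $k=n$. Corollary~\ref{cor:exact}(i) gives $R_{1,n}$. The limit follows from $\bigl(\frac{n+1}{n+3}\bigr)^n\to e^{-2}$.
\end{proof}

\subsubsection{Adaptive threshold}

For $m=1$, Algorithm~2 of \cite{CHWY26} waits for the seller and notes the number $q$ of buyers still to come. If $q=0$, it does nothing. Otherwise it labels agents at level $\rho=q/(q+1)$ and buys if the seller is low. It then sells to the first high buyer, or to the last buyer if none is high.

\begin{theorem}[{\cite[Theorem~4.4]{CHWY26}}]\label{thm:adaptive}
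Let $m=1$, $c_q=1-\bigl(\frac{q}{q+1}\bigr)^q$ and $\beta_n=\frac1n\sum_{q=1}^nc_q$. The adaptive algorithm has competitive ratio at most $1/\beta_n\le2$, and $1/\beta_n\to e/(e-1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Condition on a value $q\ge1$, and take $T$, $L$ and $H$ at level $\rho=q/(q+1)$, so that $q\bar\rho=\rho$. Inequality \eqref{eq:U} holds for any threshold, whence
\[
V_q:=\E[\OPT\mid q]\le q\bar\rho\,(H-T)+\rho\,(T-L)=\rho\,(H-L).
\]
The algorithm sells to a high buyer with probability $\rho(1-\rho^q)=\rho c_q$. As in Lemma~\ref{lem:alg}, such a sale earns $H-L$ on average and a sale to a low buyer earns $0$. Hence $\E[\ALG\mid q]\ge c_qV_q$.

We average over $q$ as in \cite{CHWY26}. The variable $q$ is uniform on $\{0,\dots,n\}$, and both gains vanish when $q=0$. An extra buyer cannot hurt the prophet, so $V_q$ is nondecreasing, while $c_q$ increases from $1/2$ to the limit $1-1/e$. Chebyshev's sum inequality gives $\sum_{q=1}^nc_qV_q\ge\beta_n\sum_{q=1}^nV_q$, and so $\E[\ALG]\ge\beta_n\E[\OPT]$. The claims about $\beta_n$ follow from those about $c_q$.
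\end{proof}

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ prices in random order, the expected GFT of the fixed-threshold algorithm is a price margin times the expected number of adjacent seller--buyer pairs among the active agents. Counting these pairs gives the theorem of Chen et al.\ without computing any holding probabilities. Since $R_{n,m}$ is exact, a better guarantee for given $n$ and $m$ needs a different algorithm. A natural candidate is one that stores several items. Its inventory is no longer determined by the latest active agent, so our count does not apply to it directly.

\appendix
\section{Lower bound proofs}\label{app:lower}

Both proofs use the three-point example of \cite{CCDHOS23,CHWY26}. For $\epsilon\in(0,1/2)$, let $X$ equal $0$, $1$ or $2$ with probabilities $\epsilon$, $1-2\epsilon$ and $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A profit is possible only if the seller $s$ comes before the buyer $b$, so $\E[\OPT]=\frac12\E[(X_b-X_s)^+]=\epsilon(1-\epsilon)$. In that order, an online trader who buys at price $x$ earns at most $\E[X]-x=1-x$ on average. Hence $\E[\ALG]\le\frac12\E[(1-X)^+]=\epsilon/2$. Now let $\epsilon\to0$.
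\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}(iii)]
With $\rho$ as in Section~\ref{sec:general}, take $\epsilon<\min\{\rho,\bar\rho\}$, so that $T=1$. The variable $U$ in \eqref{eq:U} then counts the buyers of price $2$ who come after some seller and the sellers of price $0$ who come before some buyer. Given that agent $a$ is counted, all other prices equal $1$ with probability $(1-2\epsilon)^{n+m-1}$, and in that case the prophet earns $1$. These events are disjoint for different $a$. Therefore
\[
\E[\OPT]\ge(1-2\epsilon)^{n+m-1}\,\E[U]=(1-2\epsilon)^{n+m-1}R_{n,m}\,\E[\ALG],
\]
where the last step uses the value of $\E[U]$ from the proof of Lemma~\ref{lem:opt} and the equality in \eqref{eq:main}. Since $\E[U]>0$, letting $\epsilon\to0$ shows that the competitive ratio is at least $R_{n,m}$.
\end{proof}

\end{document}
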